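# How Often Is Forecast Dominance Visible in a Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecast dominance is commonly assessed by checking whether the empirical Murphy curves of two forecasts cross. We ask how likely it is that they do not, given that one mean forecast strictly dominates the other in population and that the $n$ observations are independent and identically distributed. Our main result concerns an auto-calibrated forecast with regular light tails and an independent, continuous error of finite variance. Against a competitor whose tails are lighter by a sufficient polynomial margin, the probability tends to zero. We derive its exact asymptotics, which do not involve the competitor and depend on the error only through its variance. We also determine how many extreme forecasts must be trimmed to remove the spurious crossings. For unbiased Gaussian forecasts with unequal variances we obtain a dichotomy. If the dominant forecast is auto-calibrated and is the more variable one, the probability is asymptotic to $R^2/\{(1-R^2)\log n\}$, where $R^2<1$ is its Mincer–Zarnowitz coefficient of determination. Otherwise it tends to one.

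## 1 Introduction

A forecast of the mean can be evaluated by any of the infinitely many consistent scoring functions of Savage (1971), and the ranking of two forecasts may depend on the choice (Patton, 2020). One forecast is said to dominate another if it is at least as good under all of them. Ehm et al. (2016) reduce this requirement to a family of elementary scores indexed by a threshold. The plot of average elementary scores against the threshold is called a Murphy diagram. Dominance holds in a sample exactly if one curve in this diagram never exceeds the other.

Krüger and Ziegel (2021, henceforth KZ) give conditions for dominance in population. Among auto-calibrated forecasts, the one that is greater in convex order dominates. Under normality there are also several cases of dominance among uncalibrated forecasts. Dimitriadis et al. (2024) and Delong and Wüthrich (2026) relate the population Murphy curves of calibrated forecasts to ROC and Lorenz curves, and count their crossings.

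Suppose that such a condition holds strictly. Will a large sample show it? The law of large numbers settles this for each fixed scoring function, but not for all of them at once. Tests such as that of Ehm and Krüger (2018) address a different question, since they tolerate small crossings. The closest earlier work we know concerns stochastic dominance. Nair et al. (1986) count crossings of empirical distribution functions near the crossings of their population counterparts, and Davidson and Duclos (2013) show that the tails prevent the rejection of non-dominance. For forecasts, Coelho (2026) shows that valid comparisons have little power if few tail events are expected. To our knowledge, the probability of dominance in a sample of mean forecasts has not been determined.

The present paper determines it for independent and identically distributed (i.i.d.) data in several standard settings. KZ split the expected elementary score into a variability term and a calibration term. Auto-calibration makes the second term vanish in population. In a sample it is a random walk, indexed by the rank of the forecast, and at extreme ranks it outweighs the first term. For example, take the Gaussian version of Example 3.1 in KZ, where both forecasts are correctly specified and one has twice as much information as the other. The probability that the better forecast dominates in the sample is asymptotic to $1/\log n$. If this forecast is made slightly worse by shrinking it toward its mean, the probability tends to one.

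The paper is organized as follows. Section 2 expresses sample dominance in terms of a random walk. Section 3 contains our main result, for auto-calibrated forecasts with independent errors, and two ways of avoiding spurious crossings. Section 4 allows for miscalibration under normality. Section 5 treats probability forecasts of a binary outcome, and Section 6 concludes. All proofs are in the appendix.

## 2 A Characterization of Sample Dominance

Let $X_A$ and $X_B$ be forecasts of the mean of $Y$, all three being integrable. The consistent scoring functions are
$$S(x,y)=\phi(y)-\phi(x)-\phi'(x)(y-x),$$
where $\phi$ is convex with subgradient $\phi'$. By Ehm et al. (2016, Corollary 1b) and KZ (Theorem 2.1), $A$ dominates $B$ if and only if $\psi_A\ge\psi_B$ on $\mathbb R$, where
$$2\psi_j(\theta)=\mathbb E\big((Y-\theta)\mathbf 1_{(X_j>\theta)}\big)=\mathbb E(X_j-\theta)_+ +\mathbb E\big((Y-X_j)\mathbf 1_{(X_j>\theta)}\big).\tag{1}$$
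The last term is zero if $j$ is *auto-calibrated*, that is, if $\mathbb E(Y|X_j)=X_j$.

Throughout, $(X_{Ai},X_{Bi},Y_i)$, $i=1,\dots,n$, are i.i.d. copies of $(X_A,X_B,Y)$, and $X_A$ has a continuous distribution function $F$. We write $x_-<x_+$ for the possibly infinite endpoints of its support, and put
$$n_j(\theta)=\sum_{i}\mathbf 1_{(X_{ji}>\theta)},\qquad \Psi_j(\theta)=\sum_{i}(Y_i-\theta)\mathbf 1_{(X_{ji}>\theta)},\qquad D_n=\Psi_A-\Psi_B .$$

**Definition 2.1 (Sample dominance).** $A$ *dominates $B$ in the sample* if $D_n(\theta)\ge0$ for all $\theta\in\mathbb R$. We denote the probability of this event by $p_n$.

Applying (1) to the empirical distribution shows that this event occurs if and only if the average score of $A$ is at most that of $B$ for every $S$.

**Definition 2.2 (Strict dominance, lighter tails).** $A$ *strictly dominates* $B$ if $\psi_A\ge\psi_B$ and $\psi_A-\psi_B$ is bounded away from zero on each compact subset of $(x_-,x_+)$. $B$ has *lighter tails* than $A$ if
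$$\mathbb P(X_B>\theta)=o(1-F(\theta))\ \text{ as }\theta\uparrow x_+,\qquad \mathbb P(X_B\le\theta)=o(F(\theta))\ \text{ as }\theta\downarrow x_-.$$

Order the forecasts of $A$ as $X_{(1)}>\dots>X_{(n)}$, and let $\varepsilon_{[i]}$ be the forecast error $Y-X_A$ that accompanies $X_{(i)}$. Define
$$W_k=S_k+d_k,\qquad S_k=\sum_{i\le k}\varepsilon_{[i]},\qquad d_k=\sum_{j<k}j\,(X_{(j)}-X_{(j+1)}).\tag{2}$$

**Proposition 2.1.** *Suppose that no forecast of $B$ in the sample exceeds $\theta_0$. Then $D_n\ge0$ on $[\theta_0,\infty)$ if and only if $W_k\ge0$ for all $1\le k\le n_A(\theta_0)$.*

The sequences $d_k$ and $S_k$ are the sample versions of the two terms on the right of (1). Changing the signs of $X_A$, $X_B$ and $Y$ replaces $D_n(\theta)$ by the left limit of $D_n$ at $-\theta$. Hence each statement about the upper tail has a counterpart for the lower tail.

## 3 Auto-Calibrated Forecasts

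In this section, except in Proposition 3.5, we assume that
$$\begin{gathered}Y=X_A+\varepsilon,\text{ where }\varepsilon\text{ is independent of }X_A\text{ and has}\\ \text{a continuous distribution, mean zero and variance }\sigma^2\in(0,\infty).\end{gathered}\tag{3}$$
Then $A$ is auto-calibrated, and $S_k$ is a centered random walk that is independent of the drift $d_k$. The first step of this walk already limits $p_n$.

**Proposition 3.1.** *If (3) holds and $B$ has lighter tails than $A$, then*
$$\limsup_{n\to\infty} p_n\le \mathbb P(\varepsilon>0)\,\mathbb P(\varepsilon<0)\le 1/4.$$

To go further, suppose that $X_A$ has a density $f$ that is positive and continuous on $(x_-,x_+)$, and let $Q=F^{-1}$. The reciprocal hazard rates in the two tails are
$$r_+(s)=\frac{s}{f(Q(1-s))},\qquad r_-(s)=\frac{s}{f(Q(s))}.$$

**Assumption 3.1.**

(a) Each $r_\pm$ is non-decreasing near zero, tends to zero at zero, and is regularly varying there with index $\gamma_\pm\ge0$.

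(b) With $\gamma=\max(\gamma_+,\gamma_-)$, there is a $q>(1+2\gamma)(1+4\gamma)$ such that
$$\mathbb E\big((1+Y^2)\mathbf 1_{(X_B>\theta)}\big)=O\big((1-F(\theta))^q\big),\qquad \mathbb E\big((1+Y^2)\mathbf 1_{(X_B\le\theta)}\big)=O\big(F(\theta)^q\big)$$
as $\theta\uparrow x_+$ and $\theta\downarrow x_-$, respectively.

(c) $A$ strictly dominates $B$.

Part (a) says that the tails of $X_A$ are regular and lighter than exponential. The normal distribution has $\gamma_\pm=0$, and the uniform has $\gamma_\pm=1$. Part (b) requires only $q>1$ if $\gamma=0$, and it is automatic if $X_B$ stays in a compact subset of $(x_-,x_+)$. Forecast $B$ need not be calibrated, and it may depend on $X_A$ and $\varepsilon$ in any way.

For large $n$, let $k_n^\pm$ be the solution with $k_n^\pm/n\to0$ of
$$\sqrt k\;r_\pm(k/n)=\sigma.\tag{4}$$
This is the rank at which the drift, of order $k\,r_\pm(k/n)$, overtakes the noise, of order $\sigma\sqrt k$. It tends to infinity. For a standard Brownian motion $\mathbb B$, define
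$$\kappa(\gamma)=\lim_{x\downarrow0}\frac1x\,\mathbb P\Big(x+\mathbb B_t+\frac{t^{1+\gamma}}{1+\gamma}\ge0\text{ for all }t\ge0\Big).$$
The limit exists in $(0,\infty)$ by Lemma A.1. For $\gamma=0$ the probability equals $1-e^{-2x}$, so that $\kappa(0)=2$.

**Theorem 3.2.** *Under (3) and Assumption 3.1,*
$$p_n\sim\frac{\kappa(\gamma_+)\,\kappa(\gamma_-)}{2\sqrt{k_n^+k_n^-}}\qquad\text{as }n\to\infty.$$
*In particular, $p_n\to0$.*

The probability of avoiding a crossing in one tail depends on the whole distribution of $\varepsilon$, through the mean ladder height of the walk. The upper tail involves the descending ladder height and the lower tail the ascending one. By a result of Spitzer (1960), the product of the two means is $\sigma^2/2$. This is why the theorem involves only the error variance, even for skewed or heavy-tailed errors.

**Example 3.1.** Let $X_A$ be normal with variance $\sigma_A^2$, and let $R^2=\sigma_A^2/(\sigma_A^2+\sigma^2)$. Then $r_\pm(s)\sim\sigma_A\{2\log(1/s)\}^{-1/2}$ and $k_n^\pm\sim2(\sigma/\sigma_A)^2\log n$. For every $B$ that satisfies (b) and (c),
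$$p_n\sim\frac{R^2}{(1-R^2)\log n}.\tag{5}$$

**Example 3.2.** Let $X_A$ be uniform on an interval of length $L$, and let $X_B=\mathbb E(Y)$. Then $r_\pm(s)=Ls$ and $k_n^\pm=(\sigma n/L)^{2/3}$. Let $f_{\rm Ch}$ be Chernoff's density, that is, the density of the maximizer of two-sided Brownian motion minus $t^2$. It is known that $f_{\rm Ch}(0)=g^2/2\approx0.758$, where
$$g=\lim_{x\downarrow0}x^{-1}\mathbb P(x+\mathbb B_t+t^2\ge0\text{ for all }t\ge0)$$
(Groeneboom, 1989; Groeneboom and Wellner, 2001). Brownian scaling gives $\kappa(1)=2^{-1/3}g$, and hence
$$p_n\sim f_{\rm Ch}(0)\Big(\frac{L}{2\sigma n}\Big)^{2/3}.$$
Thus even dominance over the unconditional mean is rarely seen.

The ranks in (4) also determine how much of a Murphy diagram should be disregarded.

**Theorem 3.3.** *Assume (3) and Assumption 3.1, and let $1\le\ell_n^\pm\le n/3$. The probability that $D_n(\theta)\ge0$ for all $\theta$ with $\ell_n^+\le n_A(\theta)\le n-\ell_n^-$ tends to one if and only if $\ell_n^+/k_n^+\to\infty$ and $\ell_n^-/k_n^-\to\infty$.*

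The number of trimmed forecasts must therefore grow faster than $\log n$ in Example 3.1, and faster than $n^{2/3}$ in Example 3.2. Our next result shows that $p_n$ no longer vanishes for exponential tails.

**Proposition 3.4.** *Assume (3). Suppose that $r_\pm(s)\to b_\pm\in(0,\infty)$ as $s\to0$, and that parts (b) and (c) of Assumption 3.1 hold with $\gamma=0$. Then $p_n\to P_+P_->0$, where*
$$P_\pm=\mathbb P\Big(\pm S_k+b_\pm\sum_{j<k}E_j\ge0\text{ for all }k\ge1\Big)$$
*and the $E_j$ are i.i.d. standard exponential, independent of the walk.*

All of these effects come from estimating a calibration term whose expectation is zero. If auto-calibration can be taken for granted, this term may be dropped. What remains is a sample version of the convex order criterion of KZ (Theorem 3.1), which does not use the outcomes.

**Proposition 3.5.** *Let $A$ and $B$ be auto-calibrated, let $A$ strictly dominate $B$, and let $B$ have lighter tails. Fix $\theta_*\in(x_-,x_+)$. With probability tending to one,*
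$$\sum_i(X_{Ai}-\theta)_+\ge\sum_i(X_{Bi}-\theta)_+\ \text{ for all }\theta\ge\theta_*,$$
$$\sum_i(\theta-X_{Ai})_+\ge\sum_i(\theta-X_{Bi})_+\ \text{ for all }\theta\le\theta_*.$$

## 4 Sample Dominance under Normality

We now adopt the setup of KZ (Section 4). Each pair $(X_j,Y)$ is bivariate normal, and the three variables have a common mean. The dependence between the forecasts is unspecified. Let $\sigma_j>0$ be the standard deviation of $X_j$, and let $\beta_j$ be the slope in the Mincer–Zarnowitz regression of $Y$ on $X_j$. Forecast $j$ is auto-calibrated if and only if $\beta_j=1$. Let $R^2$ be the squared correlation of $X_A$ and $Y$.

**Theorem 4.1.** *In this setup, suppose that $A$ strictly dominates $B$, that $\sigma_A\ne\sigma_B$ and that $R^2<1$.*

*(a) If $\sigma_A>\sigma_B$ and $\beta_A=1$, then (5) holds.*

*(b) In all other cases, $p_n\to1$.*

Part (a) covers every pair of auto-calibrated forecasts that meets the assumptions. Thus, in this setup, dominance is eventually visible if and only if the more variable forecast is miscalibrated.

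**Example 4.1.** Let $Y=Z_1+Z_2+Z_3+Z_4$, $X_A=Z_1+Z_2$ and $X_B=Z_3$, where the $Z_k$ are i.i.d. standard normal. Here $R^2=1/2$, so that $p_n\sim1/\log n$.

Now replace $X_A$ by $cX_A$, where $2^{-1/2}<c<1$. The new forecast is dominated by the old one. It has slope $1/c>1$ and still strictly dominates $B$, as in Case 1 of KZ. By part (b), it dominates $B$ in the sample with probability tending to one.

## 5 Probability Forecasts of a Binary Outcome

If $Y\in\{0,1\}$, the errors of extreme forecasts are mostly small and occasionally close to one in size. The random walk is then replaced by a Poisson process, and $p_n$ has a positive limit.

**Theorem 5.1.** *Let $Y\in\{0,1\}$. Let $A$ and $B$ be auto-calibrated, let $A$ strictly dominate $B$, and let $B$ have lighter tails. Suppose that $F(t)$ and $1-F(1-t)$ are regularly varying as $t\downarrow0$, with indices $\alpha_0,\alpha_1\in(0,\infty)$. Then*
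$$p_n\to\frac1{(1+\alpha_0)(1+\alpha_1)}.$$

**Example 5.1.** Let $Y$ indicate whether a standard normal variable exceeds a fixed level. Forecaster $j$ observes a jointly normal signal that explains a fraction $\rho_j$ of the variance of this variable, and reports the conditional probability that $Y=1$. Suppose that $0<\rho_B<\rho_A<1$.

Both tail indices of forecast $j$ equal $(1-\rho_j)/\rho_j$, so $B$ has lighter tails. The forecast $X_B$ is distributed as the conditional expectation of $X_A$ given a noisy version of the signal of $A$. Strict dominance therefore follows from Jensen's inequality. We obtain $p_n\to\rho_A^2$, whatever the base rate and whatever $\rho_B$.

## 6 Discussion

Under the conditions of Theorem 3.2, a large sample will almost always contain a consistent scoring function that prefers the dominated forecast. A crossing at an extreme threshold is then the expected behavior of a calibrated, strictly better forecast, and its presence alone says little against dominance. This supports the use of formal tests, of diagrams trimmed as in Theorem 3.3, and of the convex order comparison in Proposition 3.5.

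Our results are asymptotic, and the logarithmic approximation (5) need not be accurate at moderate sample sizes. We have also assumed i.i.d. data and forecasts with tails of different order. For serially dependent data, or for forecasts with comparable tails, the dependence among extreme forecasts should matter. These cases remain open, as do general heteroscedastic errors.

## References

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Coelho, R. (2026). Comparing tail forecasts: the number of exceedances is the sample size. arXiv:2610.40366.

Davidson, R. and Duclos, J.-Y. (2013). Testing for restricted stochastic dominance. *Econometric Reviews*, 32:84–125.

Delong, Ł. and Wüthrich, M. (2026). Measures of predictive accuracy, miscalibration and discrimination. arXiv:2605.12679.

Denisov, D., Sakhanenko, A., and Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. *Annals of Probability*, 46:3313–3350.

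Dimitriadis, T., Gneiting, T., Jordan, A. I., and Vogel, P. (2024). Evaluating probabilistic classifiers: The triptych. *International Journal of Forecasting*, 40:1101–1122.

Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society: Series B*, 78:505–562.

Ehm, W. and Krüger, F. (2018). Forecast dominance testing via sign randomization. *Electronic Journal of Statistics*, 12:3758–3793.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields*, 81:79–109.

Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution. *Journal of Computational and Graphical Statistics*, 10:388–400.

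Krüger, F. and Ziegel, J. F. (2021). Generic conditions for forecast dominance. *Journal of Business & Economic Statistics*, 39:972–983. Numbering refers to arXiv:1805.09902, version of December 2019.

Nair, V. N., Shepp, L. A., and Klass, M. J. (1986). On the number of crossings of empirical distribution functions. *Annals of Probability*, 14:877–890.

Patton, A. J. (2020). Comparing possibly misspecified forecasts. *Journal of Business & Economic Statistics*, 38:796–809.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66:783–801.

Spitzer, F. (1960). A Tauberian theorem and its probability interpretation. *Transactions of the American Mathematical Society*, 94:150–169.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.

# Appendix

The letter $C$ denotes constants that may change from line to line.

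## A Result for Random Walks with a Small Drift

Here $S_k$ is a random walk whose steps are distributed as $\varepsilon$, with mean zero and variance one. Doob's inequality for the reverse martingale $S_k/k$ gives
$$\mathbb P\Big(\sup_{k\ge j}|S_k|/k>x\Big)\le\frac1{jx^2}.\tag{6}$$
Fix $\gamma\ge0$, put $a(t)=t^{1+\gamma}/(1+\gamma)$, and define
$$u(t,x)=\mathbb P\big(x+\mathbb B_s+a(t+s)-a(t)\ge0\text{ for all }s\ge0\big).$$

**Lemma A.1.** *On $[0,1]\times[0,\infty)$ we have $u(t,x)=x\,v(t,x)$, where $v$ is positive, continuous and bounded. In particular, $\kappa(\gamma)=v(0,0)$.*

*Proof.* Let $\omega_s=|(x,0,0)+\mathbf B_s|$, where $\mathbf B$ is a three-dimensional Brownian motion. For $x>0$, the law on $[0,1]$ of Brownian motion started at $x$, restricted to paths that stay positive, has density $x/\omega_1$ with respect to the law of $\omega$. Apply the Markov property at time one, remove the drift on $[0,1]$ by the Cameron–Martin formula, and integrate by parts. This gives $u=xv$ with
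$$v(t,x)=\mathbb E\bigg[\frac{u(t+1,\omega_1)}{\omega_1}\exp\Big((t+1)^\gamma\omega_1-t^\gamma x-\int_0^1\omega_s\,\mathrm d_s(t+s)^\gamma-\frac12\int_0^1(t+s)^{2\gamma}\,\mathrm ds\Big)\bigg],$$
where $0^0=1$. The formula also defines $v(t,0)$, and $u(t,0)=0$ by monotonicity in $x$.

The function $u(t,\cdot)$ is the distribution function of $\sup_s\{-\mathbb B_s-a(t+s)+a(t)\}$. This supremum is almost surely finite and continuous in $t$. Since $\omega_1$ has a density, it is almost surely a continuity point of $u(t+1,\cdot)$. Hence the integrand is almost surely continuous at each given $(t,x)$.

The integrand is at most $\omega_1^{-1}\exp(2^\gamma\omega_1)$, which is bounded in $L^2$ for bounded $x$. Therefore $v$ is continuous. It is positive because $u(t+1,y)\to1$ as $y\to\infty$, and bounded because $v\le1/x$. ∎

For $\mu\ge0$, let $T_k=S_k+\mu k$ and $\tau_\mu=\min\{k\ge1:T_k<0\}$. Put
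$$h(\mu)=\mathbb E(|T_{\tau_\mu}|;\tau_\mu<\infty),$$
so that $h(0)$ is the mean size of the first descending ladder height of $S$. The combination of optional stopping and a correlation inequality in the next proof follows Denisov et al. (2018).

**Lemma A.2.** *The function $h$ is bounded, and $h(\mu)\to h(0)$ as $\mu\downarrow0$. There is a $c_0\in(0,1]$ such that, whenever $m\ge1$ and $\mu\sqrt m\le c_0/4$,*
$$\mathbb P(\tau_\mu>m)\le \frac C{\sqrt m},\qquad \mathbb E(T_m;\tau_\mu>m)\le h(\mu)+C\mu\sqrt m,\qquad \mathbb E(T_m^2;\tau_\mu>m)\le C\sqrt m .$$

*Proof.* By the duality lemma (Feller, 1971, Section XII.2), $\sum_{k\ge0}\mathbb P(\tau_\mu>k,T_k\in\cdot)$ is the renewal measure of the weak ascending ladder heights of $T$. Choose $\eta>0$ with $\mathbb P(\varepsilon\ge\eta)>0$. Each ladder height is at least $\eta$ with at least this probability. The renewal measure of a unit interval is therefore bounded, uniformly in $\mu$. Decomposing at the last step before $\tau_\mu$ gives
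$$\mathbb P(\tau_\mu<\infty,\ T_{\tau_\mu}<-x)\le C\sum_{j\ge0}\mathbb P(\varepsilon<-x-j).$$
The right side is integrable over $x>0$, because $\varepsilon$ has finite variance. Moreover, $\tau_0$ is almost surely finite, and $\tau_\mu=\tau_0$ for all sufficiently small $\mu$. Dominated convergence proves the claims about $h$.

Let $e_k=\mathbb E\min(\tau_\mu,k)=\sum_{j=0}^{k-1}\mathbb P(\tau_\mu>j)$. Optional stopping gives
$$\mathbb E(T_k;\tau_\mu>k)=\mu e_k+\mathbb E(|T_{\tau_\mu}|;\tau_\mu\le k)\le\mu e_k+h(\mu).\tag{7}$$
By the central limit theorem, $\mathbb E(S_k)_+\ge c_0\sqrt k$ for some $c_0\in(0,1]$ and all $k\ge1$. Both $(T_k)_+$ and $\mathbf 1_{(\tau_\mu>k)}$ are non-decreasing in the independent steps, so they are non-negatively correlated by Harris' inequality. Hence
$$\mathbb P(\tau_\mu>k)\le\frac{C+\mu e_k}{c_0\sqrt k}.$$
Summing over $k<m$ yields $e_m\le1+2\sqrt m\,(C+\mu e_m)/c_0$. If $\mu\sqrt m\le c_0/4$, it follows that $e_m\le C\sqrt m$. This proves the first two bounds.

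For the third, Wald's identity gives $\mathbb E S^2_{\min(\tau_\mu,m)}=e_m$. Thus
$$\mathbb E(T_m^2;\tau_\mu>m)\le2e_m+2\mu^2m^2\,\mathbb P(\tau_\mu>m)\le C\sqrt m.\qquad ∎$$

**Theorem A.3.** *Let $N\to\infty$ and $K\ge N$ with $K/N\to\infty$. Let $0\le d_1\le d_2\le\cdots$ be non-random numbers that may depend on $N$, and put*
$$\pi=\mathbb P(S_k+d_k\ge0\text{ for }1\le k\le K).$$

*(a) If $M\ge1$ and $d_k\le Mk/\sqrt N$ for $k\le N$, then $\sqrt N\pi\le CM$, where $C$ depends only on the step distribution.*

*(b) Suppose in addition that $M$ is fixed, that $d_k\ge k/(M\sqrt N)$ for $k\ge N$, and that $d_{\lfloor Nt\rfloor}/\sqrt N\to a(t)$ for each $t>0$. Then $\sqrt N\pi\to\kappa(\gamma)h(0)$.*

*Proof.* Let $W_k=S_k+d_k$, let $\tau$ be the first time at which $W_k<0$, and put $\mu=M/\sqrt N$. Then $S_k\le W_k\le T_k$ for $k\le N$.

For (a), apply Lemma A.2 with $m=\lfloor c_0^2N/(16M^2)\rfloor$. The claim is trivial if this number is zero.

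For (b), fix $\delta>0$ with $M\sqrt\delta\le c_0/4$, and let $m=\lfloor\delta N\rfloor$. By (7) with zero drift,
$$\mathbb E(W_m;\tau>m)\ge\mathbb E(S_m;\tau_0>m)\to h(0).$$
Together with Lemma A.2, this gives
$$\begin{gathered}|\mathbb E(W_m;\tau>m)-h(0)|\le CM\sqrt\delta+o(1),\\ \mathbb P(\tau>m)\le C/\sqrt m,\qquad \mathbb E(W_m^2;\tau>m)\le C\sqrt m.\end{gathered}\tag{8}$$

Consider $\max_{m\le k\le K}(W_m-W_k)/\sqrt N$, which is independent of the first $m$ steps. By (6), outside an event of probability $O(1/L)$ we have $W_k/\sqrt N\ge L/(2M)$ for all $k\ge LN$. So, for large $L$, these indices do not affect the maximum, except with small probability. On $k\le LN$, the scaled drift converges uniformly, by monotonicity.

Donsker's theorem now shows that the distribution function of the maximum converges to $u(\delta,\cdot)$. The convergence is uniform because $u(\delta,\cdot)$ is continuous. Since $\sqrt N\,\mathbb P(\tau>m)$ is bounded for fixed $\delta$, we obtain
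$$\sqrt N\pi=\sqrt N\,\mathbb E\big(u(\delta,W_m/\sqrt N);\tau>m\big)+o(1)=\mathbb E\big(W_m\,v(\delta,W_m/\sqrt N);\tau>m\big)+o(1).$$
For $\eta>0$, the last bound in (8) gives $\mathbb E(W_m;\tau>m,W_m>\eta\sqrt N)\le C\sqrt\delta/\eta$. As $v$ is bounded,
$$\limsup|\sqrt N\pi-\kappa(\gamma)h(0)|\le C\sup_{x\le\eta}|v(\delta,x)-v(0,0)|+C\sqrt\delta/\eta+CM\sqrt\delta.$$
Let $\delta\to0$ and then $\eta\to0$. ∎

## B Proofs and Technical Details

We use the following standard facts. Write $\bar F_j(\theta)=\mathbb P(X_j>\theta)$. The ratio $n_j(\theta)/\{n\bar F_j(\theta)\}$ is a martingale in $\theta$ with mean one. Doob's inequalities give
$$\mathbb P\big(n_j(\theta)>Ln\bar F_j(\theta)\text{ for some }\theta\big)\le1/L,\tag{9}$$
$$\mathbb P\Big(\Big|\frac{n_j(\theta)}{n\bar F_j(\theta)}-1\Big|>\eta\text{ for some }\theta\text{ with }n\bar F_j(\theta)\ge L\Big)\le\frac1{L\eta^2}.\tag{10}$$
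By the uniform law of large numbers, $D_n/n\to2(\psi_A-\psi_B)$ uniformly on compact sets. Under strict dominance, $D_n$ is therefore positive on any fixed compact subset of $(x_-,x_+)$ with probability tending to one. If $B$ has lighter tails, then $D_n$ vanishes outside $(x_-,x_+)$ almost surely.

**Lemma B.1.** *If $B$ has lighter tails than $A$, then for each $\delta>0$ there is a $\theta_0<x_+$ such that, for all $n$,*
$$\mathbb P\big(n_B(\theta)\le\delta\,n_A(\theta)\text{ for all }\theta\ge\theta_0\big)\ge1-\delta.$$

*Proof.* Take $L=5/\delta$, and choose $\eta>0$ with $2L\eta\le\delta$ and $L^2\eta<1$. Choose $\theta_0$ such that $\bar F_B\le\eta\bar F_A$ on $[\theta_0,\infty)$. By (9) and (10), with probability at least $1-\delta$ we have $n_B\le Ln\bar F_B$ everywhere, and $n_A\ge n\bar F_A/2$ wherever $n\bar F_A\ge L$.

Let $\theta\ge\theta_0$. If $n\bar F_A(\theta)\ge L$, then $n_B(\theta)\le2L\eta\,n_A(\theta)$. Otherwise $n_B(\theta)\le L^2\eta<1$, so that $n_B(\theta)=0$. ∎

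*Proof of Proposition 2.1.* Note that $d_k=\sum_{i\le k}(X_{(i)}-X_{(k)})$. For $\theta\ge\theta_0$ with $k=n_A(\theta)\ge1$, we thus have $D_n(\theta)=W_k+k(X_{(k)}-\theta)$. This exceeds $W_k$, and tends to $W_k$ as $\theta\uparrow X_{(k)}$. If $n_A(\theta)=0$, then $D_n(\theta)=0$. ∎

*Proof of Proposition 3.1.* By Lemma B.1, with probability tending to one, no forecast of $B$ exceeds a threshold just below $X_{(1)}$. Sample dominance then requires $\varepsilon_{[1]}\ge0$. Likewise it requires $\varepsilon_{[n]}\le0$. These two errors are independent copies of $\varepsilon$. ∎

*Proof of Theorem 3.2.* Rescale so that $\sigma=1$. The facts on regular variation used below are in Bingham et al. (1987, Section 1.5). The function $\sqrt s\,r_\pm(s)$ has index $\gamma_\pm+1/2$, so (4) gives
$$k_n^\pm=n^{2\gamma_\pm/(1+2\gamma_\pm)+o(1)}\le n^{\lambda+o(1)},\qquad \lambda=\frac{2\gamma}{1+2\gamma}.$$
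Call a probability *negligible* if it is $O(n^{-\lambda-\eta})$ for some $\eta>0$. Such probabilities are of smaller order than the asserted value of $p_n$. By the condition on $q$, we can choose $c$ with
$$(1+\lambda)/q<c<(1+2\gamma)^{-2}.$$
Then $1-c>\lambda$. Put $\theta_n^+=Q(1-n^{-c})$ and $\theta_n^-=Q(n^{-c})$.

**Step 1: reduction to the extreme ranks.** We show that, outside an event of negligible probability:

1. all forecasts of $B$ lie in $(\theta_n^-,\theta_n^+]$;
2. the numbers of forecasts of $A$ above $\theta_n^+$ and below $\theta_n^-$ are between $n^{1-c}/2$ and $2n^{1-c}$;
3. $D_n>0$ on $[\theta_n^-,\theta_n^+]$.

The first claim fails with probability $O(n^{1-cq})$, which is negligible. The second follows from the binomial Chernoff bound.

For the third, let $(V_i,X_i)$ be i.i.d. pairs. Symmetrization, followed by Doob's $L^2$ inequality along the ordered $X_i$, gives
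$$\mathbb E\sup_\theta\Big|\sum_i\big\{V_i\mathbf 1_{(X_i>\theta)}-\mathbb E(V_i\mathbf 1_{(X_i>\theta)})\big\}\Big|^2\le16\,n\,\mathbb E V_1^2.$$
Applying this with $V=(Y-y)\mathbf 1_{(X_j>y)}$ and with $V=\mathbf 1_{(X_j>y)}$ shows that
$$\mathbb E\sup_{y\le\theta\le y'}|\Psi_j(\theta)-\mathbb E\Psi_j(\theta)|^2\le Cn\,\mathbb E\big(\{(Y-y)^2+(y'-y)^2\}\mathbf 1_{(X_j>y)}\big).\tag{11}$$
Since $r_\pm$ are bounded near zero, $|Q(s)|$ and $|Q(1-s)|$ are $O(\log(1/s))$. In particular, $\mathbb EY^2<\infty$. By (11), strict dominance and Chebyshev's inequality, $D_n$ is positive on any fixed compact subset of $(x_-,x_+)$ except with probability $O(1/n)$.

Next consider a block $[y,y']=[Q(1-s),Q(1-s/2)]$, where $s$ is a small power of two. On this block, auto-calibration of $A$ and Assumption 3.1(b) give
$$\mathbb E\Psi_A(\theta)\ge n\,\mathbb E(X_A-y')_+=n\int_0^{s/2}r_+(w)\,\mathrm dw,\qquad |\mathbb E\Psi_B(\theta)|\le Cn\,s^q\log(1/s).$$
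Fix a small $\eta>0$. As $q>1+\gamma$, we have $\mathbb ED_n(\theta)\ge ns^{1+\gamma+\eta}$ on the block once $s$ is small. The right side of (11) is at most $Cns\log^2(1/s)$ for both forecasts. Hence $D_n$ fails to be positive on the block with probability at most $Cn^{-1}s^{-1-2\gamma-3\eta}$.

Summing over the blocks with $s\ge n^{-c}$ gives $O(n^{-1+c(1+2\gamma+3\eta)})$. This is negligible for small $\eta$, because $c(1+2\gamma)<1-\lambda$. The lower tail is symmetric, so the third claim follows.

By Proposition 2.1, on the event just described, sample dominance holds if $W_k\ge0$ for $k\le2n^{1-c}$ in both tails. It fails unless $W_k\ge0$ for $k\le n^{1-c}/2$ in both tails.

**Step 2: separation of the tails.** Represent the ordered forecasts by $1-F(X_{(j)})=\Gamma_j/\Gamma_{n+1}$. Here the $\Gamma_j$ are the arrival times of a unit-rate Poisson process that is independent of the errors. Then $d_k=d_k(\Gamma_{n+1})$, where
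$$d_k(\nu)=\sum_{j<k}j\int_{\Gamma_j}^{\Gamma_{j+1}}r_+(t/\nu)\,\frac{\mathrm dt}t .\tag{12}$$
Choose a small $s_0$ and redefine $r_+(s)=r_+(s_0)$ for $s>s_0$, so that $r_+$ is non-decreasing on $(0,\infty)$. Outside an event of negligible probability, this does not change $d_k$ for $k\le2n^{1-c}$, and $|\Gamma_{n+1}-n|\le n^{2/3}$. Then
$$d_k(n+n^{2/3})\le d_k\le d_k(n-n^{2/3}),\qquad k\le 2n^{1-c}.\tag{13}$$

These bounds involve only the first $2n^{1-c}$ interarrival times. The corresponding bounds for the lower tail involve only the last $2n^{1-c}$ of the $n+1$ interarrival times. The two tails also use disjoint sets of errors.

Up to negligible terms, $p_n$ therefore lies between two products $\pi_+\pi_-$. Here
$$\pi_+=\mathbb P\big(S_k+d_k(\nu)\ge0\text{ for }k\le K\big),$$
and $\pi_-$ is defined in the same way with $-\varepsilon$ and $r_-$. The lower bound uses $(\nu,K)=(n+n^{2/3},2n^{1-c})$, and the upper bound uses $(\nu,K)=(n-n^{2/3},n^{1-c}/2)$.

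**Step 3: one tail.** Let $N$ solve $\sqrt N\,r_+(N/\nu)=1$. Then $N\sim k_n^+$ and $K/N\to\infty$. The variables $E_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are i.i.d. standard exponential, and
$$r_+(\Gamma_j/\nu)E_j\le d_{j+1}(\nu)-d_j(\nu)\le r_+(\Gamma_{j+1}/\nu)E_j.$$
We use one Poisson process for all $n$, condition on it, and check the assumptions of Theorem A.3.

By the strong law and regular variation, almost surely $\sqrt N\,r_+(\Gamma_{\lfloor Nt\rfloor}/\nu)\to t^{\gamma_+}$ for all $t>0$. Also, $N^{-1}\sum_{j\le Nt}E_j\to t$. Upper and lower Riemann sums then give
$$d_{\lfloor Nt\rfloor}(\nu)/\sqrt N\to t^{1+\gamma_+}/(1+\gamma_+).\tag{14}$$
Almost surely, for large $n$ and all $k\ge N$,
$$d_k(\nu)\ge r_+(\Gamma_{\lceil N/2\rceil}/\nu)\sum_{k/2\le j<k}E_j\ge2^{-\gamma_+-2}\,k/\sqrt N.\tag{15}$$
For $k\le N$ we have $d_k(\nu)\le M_nk/\sqrt N$, where
$$M_n=1+\sqrt N\,r_+(\Gamma_{\lfloor N\rfloor}/\nu)\,\sup_{l\ge1}\frac1l\sum_{j\le l}E_j .$$

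Potter's bound and monotonicity give
$$\sqrt N\,r_+(\Gamma_{\lfloor N\rfloor}/\nu)\le C\max\{1,(\Gamma_{\lfloor N\rfloor}/N)^{\gamma_++1}\}.$$
The supremum in $M_n$ has moments of all orders, by Doob's inequality for reverse martingales. Thus $M_n$ is bounded almost surely and in $L^2$.

By Theorem A.3(b), $\sqrt N$ times the conditional probability converges almost surely. By Theorem A.3(a), it is uniformly integrable. Hence
$$\pi_\pm\sim\kappa(\gamma_\pm)\,h_\pm\big/\sqrt{k_n^\pm},$$
where $h_+$ and $h_-$ are the values of $h(0)$ for the walks $S$ and $-S$.

**Step 4: the constant.** For a centered walk with unit variance, the mean of the first strict ascending ladder height is
$$2^{-1/2}\exp\Big(\sum_{k\ge1}k^{-1}\{1/2-\mathbb P(S_k>0)\}\Big),$$
and the series converges (Spitzer, 1960; Feller, 1971, Section XVIII.5). Since $\varepsilon$ has a continuous distribution, the series for $S$ and $-S$ have opposite signs. Therefore $h_+h_-=1/2$. ∎

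*Proof of Theorem 3.3.* We work on the events of Steps 1 and 2 above, with $\sigma=1$.

A violation in the upper tail requires $W_k<0$ for some $k$ with $\ell_n^+\le k\le2n^{1-c}$. If $\ell_n^+/k_n^+\to\infty$, then (13), (15) and (6) bound the probability of this by $Ck_n^+/\ell_n^++o(1)$, which tends to zero. The lower tail is symmetric.

Conversely, suppose that $\ell_n^+\le k=\lfloor Lk_n^+\rfloor$ along a subsequence, for some fixed $L$. By (13), (14) and the central limit theorem, $W_k/\sqrt{k_n^+}$ has a non-degenerate normal limit. Hence $\mathbb P(W_k<0)$ stays bounded away from zero. On that event, $D_n$ is negative just below $X_{(k)}$, where $n_A=k$. ∎

*Proof of Proposition 3.4.* Step 1 above applies with $\gamma=\lambda=0$. It uses only that $r_\pm$ are bounded near zero and exceed $s^\eta$ there for every $\eta>0$.

Fix a small $\delta>0$. By (12), with probability tending to one, $d_k$ lies between $(b_+-\delta)\sum_{j<k}E_j$ and $(b_++\delta)\sum_{j<k}E_j$ for all $k\le2n^{1-c}$. As in Step 2, these bounds are independent of their lower-tail counterparts.

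It remains to let $n\to\infty$ and $\delta\to0$. The probability $P_+$ is continuous in $b_+$, because each $S_k+b_+\sum_{j<k}E_j$ is almost surely non-zero and the walk with drift $b_+/2$ tends to infinity. It is positive because the drift is positive and $\mathbb P(\varepsilon>0)>0$. The same holds for $P_-$. ∎

*Proof of Proposition 3.5.* We have $\sum_i(X_{ji}-\theta)_+=\int_\theta^\infty n_j(w)\,\mathrm dw$. By Lemma B.1, the first inequality holds for all $\theta\ge\theta_0$ with probability at least $1-\delta$. On $[\theta_*,\theta_0]$, the difference of the two sums divided by $n$ converges uniformly to $2(\psi_A-\psi_B)>0$, by (1). Let $\delta\to0$. The second inequality follows by changing signs. ∎

*Proof of Theorem 4.1.* Let the common mean be zero.

In case (a), condition (3) holds with a normal error. Moreover,
$$\bar F_B(\theta)=\bar F_A(\theta)^{\sigma_A^2/\sigma_B^2+o(1)}\qquad\text{as }\theta\to\infty.$$
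Hölder's inequality gives Assumption 3.1(b) for any $q\in(1,\sigma_A^2/\sigma_B^2)$. The claim follows from Theorem 3.2 and Example 3.1.

For (b), let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $z=\theta/\sigma_j$, the proof of Proposition 4.1 in KZ gives
$$2\psi_j(\theta)=\sigma_j\varphi(z)\Big\{\beta_j-\frac{z(1-\Phi(z))}{\varphi(z)}\Big\}=\sigma_j\varphi(z)\{\beta_j-1+z^{-2}(1+o(1))\}$$
as $\theta\to\infty$. For large $\theta$, the sign of $\psi_A-\psi_B$ is thus determined by the more variable forecast. Dominance forces $\beta_A\ge1$ if $\sigma_A>\sigma_B$, and $\beta_B<1$ if $\sigma_B>\sigma_A$.

Write $Y=\beta_jX_j+\varepsilon_j$, where $\varepsilon_j$ is independent of $X_j$. Then
$$\Psi_j(\theta)=(\beta_j-1)\theta\,n_j(\theta)+\beta_j\sum_i(X_{ji}-\theta)_++\sum_i\varepsilon_{ji}\mathbf 1_{(X_{ji}>\theta)}.$$
The last sum is the value of a centered random walk at time $n_j(\theta)$.

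To bound the middle sum for $\theta\ge0$, put $\xi_i=-\log\bar F_j(X_{ji})$. Order these values decreasingly, with $\xi_{(n+1)}=0$. The hazard rate of $X_j$ is bounded below on $[0,\infty)$, so that
$$\sum_i(X_{ji}-\theta)_+\le C\sum_{l\le n_j(\theta)}l\,(\xi_{(l)}-\xi_{(l+1)}).$$
The summands on the right are i.i.d. standard exponential. By the strong law, there is a tight sequence $M_n$ such that
$$|\Psi_j(\theta)-(\beta_j-1)\theta\,n_j(\theta)|\le M_n\,n_j(\theta)\qquad\text{for all }\theta\ge0\text{ and both }j.$$

If $\sigma_A>\sigma_B$ and $\beta_A>1$, Lemma B.1 shows that, with probability at least $1-\delta$,
$$D_n(\theta)\ge n_A(\theta)\big[(\beta_A-1)\theta-M_n-\delta(|\beta_B-1|\theta+M_n)\big]\qquad\text{for }\theta\ge\theta_0.$$
If $\sigma_B>\sigma_A$, the same lemma with the roles exchanged gives
$$D_n(\theta)\ge n_B(\theta)\big[(1-\beta_B)\theta-M_n-\delta(|\beta_A-1|\theta+M_n)\big]\qquad\text{for }\theta\ge\theta_0.$$
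In either case, for small $\delta$ and large $\theta_0$, the bracket is positive on $[\theta_0,\infty)$ with probability close to one, uniformly in $n$. The lower tail is symmetric, and the uniform law of large numbers covers $[-\theta_0,\theta_0]$. ∎

*Proof of Theorem 5.1.* Write $\theta=1-t$ and $G(t)=1-F(1-t)$. Let $V_j(t)$ be the number of observations with $X_{ji}>1-t$ and $Y_i=0$. Then
$$D_n(1-t)=t\{n_A(1-t)-n_B(1-t)\}-V_A(t)+V_B(t).\tag{16}$$
Put $\Lambda_1(t)=\mathbb P(X_A>1-t,Y=0)$ and $\Lambda_0(t)=\mathbb P(X_A\le t,Y=1)$, and let $\lambda_l=1+1/\alpha_l$ for $l=0,1$. Auto-calibration and Karamata's theorem give
$$\Lambda_1(t)=\int_0^tw\,\mathrm dG(w)\sim tG(t)/\lambda_1\qquad\text{as }t\downarrow0.$$

Define $U_i=\Lambda_1(1-X_{Ai})$ if $Y_i=0$, and $U_i=1-\Lambda_0(X_{Ai})$ if $Y_i=1$. These variables are i.i.d. uniform on $(0,1)$. Let $\Pi_1(s)$ count the $U_i$ below $s/n$, and let $\Pi_0(s)$ count those above $1-s/n$. Almost surely, $V_A(t)=\Pi_1(n\Lambda_1(t))$ for all $t\in(0,1)$. On bounded intervals, $(\Pi_0,\Pi_1)$ converges in total variation to a pair of independent unit-rate Poisson processes.

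Fix $L>1$, and fix $\delta>0$ with $(1-\delta)^3\min(\lambda_0,\lambda_1)>1$. Choose $t_0$ so small that Lemma B.1 applies with $\theta_0=1-t_0$, and that $tG(t)/\{\lambda_1\Lambda_1(t)\}$ is within $\delta$ of one for $t\le t_0$.

Let $t_n=n^{-b}$, where $1/(1+\alpha_1)<b<1/\alpha_1$. Then $nG(t_n)\to\infty$ and $n\Lambda_1(t_n)\to0$. Let $t_n'$ solve $n\Lambda_1(t_n')=L$. Since $B$ is auto-calibrated and has lighter tails,
$$\mathbb EV_B(t_n')\le nt_n'\bar F_B(1-t_n')=o\big(nt_n'G(t_n')\big)\to0.$$
By Lemma B.1 and (10), outside an event of probability $\delta+o(1)$, we therefore have:

- $n_B(1-t)\le\delta\,n_A(1-t)$ for $t\le t_0$;
- $n_A(1-t)/\{nG(t)\}$ is within $\delta$ of one for $t\ge t_n$;
- $V_A(t_n)=V_B(t_n')=0$.

On this event, (16) is non-negative for $t\le t_n$. With $s=n\Lambda_1(t)$, it is at least $(1-\delta)^3\lambda_1s-\Pi_1(s)$ for $t_n\le t\le t_0$. It is at most $(1+\delta)^2\lambda_1s-\Pi_1(s)$ for $t_n\le t\le t_n'$, while $\Pi_1(s)=0$ for $t\le t_n$.

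The lower tail is symmetric, and the uniform law of large numbers covers the remaining thresholds. Hence, up to errors of at most $2\delta+o(1)$,
$$\mathbb P\big(\Pi_l(s)\le(1-\delta)^3\lambda_ls\text{ for }s\ge0,\ l=0,1\big)\le p_n\le\mathbb P\big(\Pi_l(s)\le(1+\delta)^2\lambda_ls\text{ for }s\le L,\ l=0,1\big).$$
By (10), restricting the left side to $s\le L$ changes it by $O(1/L)$.

By the ballot theorem (Takács, 1967), a unit-rate Poisson process never exceeds the line through the origin with slope $\lambda>1$ with probability $1-1/\lambda$. Letting $n\to\infty$, then $L\to\infty$, and then $\delta\to0$, we obtain
$$p_n\to\Big(1-\frac1{\lambda_0}\Big)\Big(1-\frac1{\lambda_1}\Big)=\frac1{(1+\alpha_0)(1+\alpha_1)}.\qquad ∎$$
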